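# ORDER-INVARIANT, UNIVERSALLY CONSISTENT REGRESSION ESTIMATES CANNOT COMPRESS CONTINUOUS DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* A non-randomized estimate of a regression function is computed recursively from a stored state by arbitrary measurable rules. Fix a law with an atomless design and an integrable, conditionally nondegenerate response. Suppose that the estimate does not depend on the order of the observations and is consistent for all laws whose density ratio to the fixed one is close to 1. We show that the state then determines, almost surely and at every time, all the observations received. Hence an estimate that is consistent in this sense and forgets anything is inadmissible at all large sample sizes at which its mean integrated square error is finite. More generally, over densities bounded away from zero and infinity, a functional continuous in total variation has a consistent order-invariant estimate based on a given summary if and only if it is determined by the means of those functions whose sums the summary retains. Under differentiability assumptions we also obtain a sharp lower bound for the dependence on order, and a Pitman–Koopman–Darmois theorem that does not assume sufficiency.

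*Key words and phrases:* Regression Function; Recursive Estimate; Consistency; Order Invariance; Admissibility; Exponential Family

## 1. Introduction

Let $Z_i=(X_i,Y_i)$ be independent observations in $\mathbb R^p\times\mathbb R$ with law $P$. Write $\mu$ for the law of $X$ and $R(x)=R_P(x)=E[Y\mid X=x]$. Greblicki and Krzyżak (1980) compared the Nadaraya–Watson estimate

$$\hat S_N(x)=\frac{\sum_{i\le N}Y_iK((x-X_i)/h(N))}{\sum_{i\le N}K((x-X_i)/h(N))}\tag{1}$$

with the recursive estimate of Ahmad and Lin (1976),

$$\tilde S_N(x)=\frac{\sum_{i\le N}h^{-p}(i)Y_iK((x-X_i)/h(i))}{\sum_{i\le N}h^{-p}(i)K((x-X_i)/h(i))}.\tag{2}$$

Both are consistent. Estimate (1) treats all observations alike, but must be recomputed from the whole sample. Estimate (2) needs only two running sums at each $x$, but depends on the order of the data, and so can be improved by averaging over permutations (cf. Halmos (1946)). We ask whether any consistent estimate of the function $R$ can both ignore the order and compress the data.

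By a recursive estimate we mean

$$M_N=F_N(M_{N-1},Z_N),\qquad T_N=G_N(M_N),\tag{3}$$

where $M_0$ is constant, the states $M_N$ lie in standard Borel spaces, and $F_N,G_N$ are Borel maps. We use only the following consequence of (3), which holds for every $n$ with $s=M_n$:

$$T_N\text{ is a Borel function of }\big(s(Z_1,\dots,Z_n),Z_{n+1},\dots,Z_N\big),\quad N\ge n.\tag{4}$$

Order invariance is required of the estimate, not of the state, and only in a weak form: for infinitely many $N$,

$$T_N(Z_{\pi(1)},\dots,Z_{\pi(N)})=T_N(Z_1,\dots,Z_N)\quad\text{a.s., for every permutation }\pi.\tag{5}$$

Consistency is mostly required only on a neighborhood

$$\mathcal N(P,\eta)=\{(1+u)P:\ \textstyle\int u\,dP=0,\ \sup|u|\le\eta\},\tag{6}$$

where $\eta\in(0,1)$ may be arbitrarily small.

The answer is negative. For an atomless design and an integrable, conditionally nondegenerate response, (4), (5) and consistency on (6) force $s$ to determine the unordered sample (Theorem 1). If $s$ is smooth on some open set, consistency for smooth laws alone forces it to have $n(p+1)$ coordinates (Theorem 2). Section 4 bounds from below the dependence on order of an estimate that does forget. Section 5 shows that the reason is general: for estimating a functional continuous in total variation, an order-invariant estimate can use nothing in $s$ except the sums $\sum_i\psi(Z_i)$ that $s$ determines.

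The earlier results known to us are of three kinds.

Kontorovich (2009) showed that consistency needs unbounded memory. Zhang and Simon (2021) and Quan and Lin (2022) found, up to logarithms, the memory needed for given rates in regression. It is far smaller than the sample, and order invariance is not imposed.

Lower bounds linear in the sample size are known for the exact computation of particular statistics, such as the sample median (Munro and Paterson (1980)) and the logistic regression fit (Jenkinson Alvarez (2026)). These leave open whether some other symmetric statistic with the same limit is cheaper.

Finally, additive structure has been derived from sufficiency (Koopman (1936), Pitman (1936); see Lauritzen (1988) for statistics with values in a semigroup), from the ability to process deletions (Li, Nguyen and Woodruff (2014)), and from order invariance of the natural gradient update [16]. Our Theorems 1 and 5 assume no sufficiency, no rate of convergence, and no form or regularity of the update.

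Two ideas in the proofs have precedents. Feldman et al. (2008) observed that a symmetric streaming computation allows any block of data to be replaced by another with the same state. Bai and Hsing (2005) and Han and Niles-Weed (2024) showed, for shuffled pairs and for permutation mixtures, that shuffling can make a dependent sample close to an independent one. Lemma 1 is a bound of this kind for blocks of any fixed length, and like Han and Niles-Weed we use an orthogonal expansion.

## 2. Preliminaries

In this section $P$ is any law on a standard Borel space $\mathcal Z$, and $n$ and $s$ are fixed. We write $P\psi=\int\psi\,dP$. To a function $\psi$ on $\mathcal Z$ corresponds the sum $\Psi=\sum_{i\le n}\psi(Z_i)$. A bar denotes the average of a function over all permutations of its arguments.

For $T_N$ with values in a Hilbert space, the *order variance* under a law $Q$ is

$$D_N(Q)=E_Q\|T_N-\bar T_N\|^2=\tfrac12E_Q\|T_N(Z)-T_N(Z_\pi)\|^2,\tag{7}$$

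where $Z_\pi$ is the sample in an independent, uniformly random order.

Call a function $\varphi$ on $\mathcal Z^n$ *invisible* if it is bounded and $E_P[\varphi\mid s]=0$. Put $v_\varphi(z)=E_P[\bar\varphi\mid Z_1=z]$. Then $Pv_\varphi=0$ and

$$nP(\psi v_\varphi)=E_P[\Psi\varphi],\qquad\psi\in L^1(P).\tag{8}$$

Moreover, for integrable $\Psi$,

$$\Psi\text{ is a.s. a function of }s\iff E_P[\Psi\varphi]=0\text{ for all invisible }\varphi.\tag{9}$$

Indeed, if $h=\operatorname{sign}(\Psi-E[\Psi\mid s])$, then $\varphi=h-E[h\mid s]$ gives $E[\Psi\varphi]=E|\Psi-E[\Psi\mid s]|$.

An invisible function changes the law of a block of $n$ observations without changing the law of $s$. We shall make this change in every block of a large sample. The first lemma shows that shuffling almost removes the dependence so created.

**Lemma 1.** (shuffled blocks). *Let $w$ be a function on $\mathcal Z^n$ with $\sup|w|\le\delta\le11^{-n}$ and $E_P[w\mid Z_i]=0$ for each $i$. For $N\ge kn$ define, on $\mathcal Z^N$,*

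$$W=\prod_{b=1}^k\big(1+w(Z_{(b-1)n+1},\dots,Z_{bn})\big).$$

*Then $\|\bar W-1\|\le60\,\delta^{2/n}$ in $L^2(P^N)$.*

**Proof.** We may assume $n\ge2$ and $\delta>0$. In the Hoeffding decomposition $w=\sum_Aw_A$, the function $w_A$ depends only on the coordinates in $A$ and has mean zero in each of them. Only sets with $|A|\ge2$ occur, and $\|w_A\|\le\delta$.

Multiplying out gives the Hoeffding decomposition $W=1+\sum_{|S|\ge2}W_S$. The blocks are independent, so for $t>0$

$$\sum_{|S|=r}\|W_S\|\le t^{-r}\Big(1+\delta\sum_{j=2}^n\binom njt^j\Big)^k.$$

Let $B=\delta^{-1/n}/2\ge1$ and $t=B\sqrt{r/N}$, where $2\le r\le N$. Then $t^j\le B^nr/N$ for $2\le j\le n$. The right side is therefore at most

$$t^{-r}\exp\big(k\delta(2B)^nr/N\big)\le t^{-r}e^r.$$

For $|S|=r$, group the permutations according to the image of $S$. This writes $\overline{W_S}$ as the average of $\binom Nr$ mutually orthogonal functions, each of norm at most $\|W_S\|$. Hence

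$$\|\overline{W_S}\|\le\binom Nr^{-1/2}\|W_S\|\le(r/N)^{r/2}\|W_S\|.$$

Since $e/B\le1/2$, we get $\|\bar W-1\|\le\sum_{r\ge2}(e/B)^r\le8e^2\delta^{2/n}$. ∎

**Lemma 2.** (basic inequality). *Let $\varphi$ be invisible. There exist $\varepsilon_0>0$ and a function $\kappa(\varepsilon)$ tending to $1$ as $\varepsilon\to0$, depending only on $n$ and $\sup|\varphi|$, with the following property. Let $0<\tau\le\varepsilon\le\varepsilon_0$, $Pu=0$, $\sup|u|\le\varepsilon$, and*

$$P_t=(1+u+tv_\varphi)P,\qquad0\le t\le\tau.$$

*Let $T_N$ be uniformly bounded real statistics satisfying (4), which converge in probability to constants $\theta_0$ under $P_0$ and $\theta_\tau$ under $P_\tau$. Then*

$$n^2\Big(\frac{\theta_\tau-\theta_0}{\tau}\Big)^2\le\kappa(\varepsilon)\,E_P\varphi^2\ \liminf_{N\to\infty}\frac{N^2}{\tau}\int_0^\tau D_N(P_t)\,dt.\tag{10}$$

**Proof.** For small $\varepsilon$, the measure $Q_t=P_0^n+t\bar\varphi P^n$ is a probability law on $\mathcal Z^n$, and each of its $n$ marginals is $P_t$. Thus $Q_t=(1+w_t)P_t^n$, where $\sup|w_t|=O(\varepsilon)$ and $w_t$ satisfies the assumptions of Lemma 1 under $P_t$.

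Write $N=kn+r$ with $0\le r<n$ and $k\ge2$. Let $\Lambda_{t,j}$ be the law of a vector drawn from $Q_t^j\times P_0^r$ and then permuted at random. Since $dP_0/dP_t=1+O(\varepsilon)$, Lemma 1 gives

$$\int\Big(\frac{d\Lambda_{t,j}}{dP_t^{jn+r}}\Big)^2dP_t^{jn+r}\le1+o(1)\quad\text{as }\varepsilon\to0,\tag{11}$$

uniformly in $j,r,t,u$. Define

$$m_N(t)=\int\bar T_N\,d(Q_t^k\times P_0^r)=\int T_N\,d\Lambda_{t,k}.$$

Clearly $m_N(0)\to\theta_0$. Also $T_N\to\theta_\tau$ in mean square under $P_\tau$, so (11) and the Cauchy–Schwarz inequality give $m_N(\tau)\to\theta_\tau$.

The function $m_N$ is a polynomial. Since $\bar T_N$ is symmetric, all $k$ blocks contribute equally to its derivative. For the same reason we may replace $\bar\varphi$ by $\varphi$ in the first block and shuffle the other coordinates. Therefore

$$m_N'(t)=k\int\bar T_N\,d(\varphi P^n\times\Lambda_{t,k-1})=k\int(\bar T_N-T_N)\,d(\varphi P^n\times\Lambda_{t,k-1}).$$

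The second equality holds because, for fixed $z_{n+1},\dots,z_N$, the statistic $T_N$ is a bounded function of $s$ and so is orthogonal to $\varphi$.

Apply the Cauchy–Schwarz inequality under $P_t^N$, using (11) and $dP/dP_t=1+O(\varepsilon)$. We obtain

$$m_N'(t)^2\le\kappa(\varepsilon)(N/n)^2\,E_P\varphi^2\;D_N(P_t).$$

As $(m_N(\tau)-m_N(0))^2\le\tau\int_0^\tau m_N'(t)^2dt$, inequality (10) follows. ∎

In the next two corollaries $T_N$ takes values in a separable metric space with metric $d$.

**Corollary 1.** *Assume (4) and (5), and let $\varphi$ be invisible. If $T_N\to\theta_t$ in probability under $(1+tv_\varphi)P$ for all $t$ near $0$, then $\theta_t=\theta_0$ for all $t$ near $0$.*

**Proof.** Apply Lemma 2, with $u=0$ and with $\pm\varphi$, to $\min\{1,d(T_N,\theta_0)\}$. By (5), its order variance vanishes for infinitely many $N$ under every law equivalent to $P$. ∎

**Corollary 2.** *Assume (4) and (5), and let $T_N\to\theta(Q)$ in probability under every $Q\in\mathcal N(P,\eta)$. Let $\psi\in L^1(P)$ satisfy $Q\psi=0$ whenever $Q\in\mathcal N(P,\eta)$ and $\theta(Q)=\theta(P)$. Then $\Psi$ is a.s. a function of $s$.*

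**Proof.** For invisible $\varphi$, Corollary 1 gives $P\psi+tP(\psi v_\varphi)=0$ for all small $t$. Now use (8) and (9). ∎

Thus the state must retain the empirical version of every estimating equation that the limit satisfies.

## 3. The memory of a consistent regression estimate

Here $T_N(x)$ is jointly Borel in $x$ and the data, and is identified with its $\mu$-equivalence class. We call it *consistent under $Q$* if $T_N(x)\to R_Q(x)$ in probability for $\mu$-almost every $x$. This implies convergence in probability in the metric $d(f_1,f_2)=\int\min\{1,|f_1-f_2|\}\,d\mu$, which is all that we use. We assume that

$$E|Y|<\infty,\qquad E\big[\,|Y-R(X)|\ \big|\ X\big]>0\quad\text{a.s.}\tag{12}$$

**Theorem 1.** (nothing can be forgotten). *Let $P$ satisfy (12). Let $T_N$ satisfy (4) and (5) and be consistent under every $Q\in\mathcal N(P,\eta)$. Then the measures*

$$\sum_{i\le n}\delta_{X_i}\qquad\text{and}\qquad\sum_{i\le n}Y_i\delta_{X_i}\tag{13}$$

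*are a.s. functions of $s$. If $\mu$ has no atoms, the unordered sample $\{Z_1,\dots,Z_n\}$ is a.s. a function of $s$.*

**Proof.** For a box $A\subset\mathbb R^p$ let $\psi(x,y)=(y-R(x))1_A(x)$. If $R_Q=R$, then $Q\psi=0$. Corollary 2, applied to all boxes with rational corners, shows that $s$ determines

$$\nu=\sum_{i\le n}(Y_i-R(X_i))\delta_{X_i}.$$

Next put $h=\operatorname{sign}(Y-R(X))$ and

$$P^*=\Big(1+\frac\eta4\big(h-E[h\mid X]\big)\Big)P.$$

This law has design marginal $\mu$, and $\mathcal N(P^*,\eta/4)\subset\mathcal N(P,\eta)$. Its regression function $R^*$ satisfies

$$R^*(X)-R(X)=\frac\eta4E\big[\,|Y-R(X)|\ \big|\ X\big]>0\quad\text{a.s.}$$

The laws $P$ and $P^*$ have the same null sets, so the first step also shows that $s$ determines $\nu^*=\sum_{i\le n}(Y_i-R^*(X_i))\delta_{X_i}$.

Dividing $\nu-\nu^*$ by the fixed positive function $R^*-R$ gives the first measure in (13). Multiplying that measure by $R$ and adding $\nu$ gives the second. If $\mu$ has no atoms, the $X_i$ are a.s. distinct, and (13) determines the pairs $(X_i,Y_i)$. ∎

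The conclusion cannot be strengthened. Estimate (1) satisfies (4), with $s$ equal to the pair (13), and it satisfies (5). For suitable $K$ and $h(N)$ it is consistent under every law with $E|Y|<\infty$ (Greblicki, Krzyżak and Pawlak (1984)).

**Corollary 3.** (inadmissibility). *Let $P$ satisfy (12), with $\mu$ atomless. Let the recursive estimate (3) be consistent on $\mathcal N(P,\eta)$. Suppose that for a single $n$ the state $M_n$ does not a.s. determine the unordered sample. Then, for all large $N$, the mean integrated square error of $\bar T_N$ is no larger than that of $T_N$ under any law. It is strictly smaller under every law equivalent to $P$ for which that of $T_N$ is finite.*

**Proof.** By Theorem 1, $T_N$ is a.s. symmetric for only finitely many $N$. If $\mu_Q$ is the design marginal of $Q$, then

$$E_Q\!\int(T_N-R_Q)^2d\mu_Q=E_Q\!\int(\bar T_N-R_Q)^2d\mu_Q+E_Q\!\int(T_N-\bar T_N)^2d\mu_Q.$$

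The last term is positive when $Q$ is equivalent to $P$ and $T_N$ is not a.s. symmetric. ∎

**Remark 1.** Suppose that the design law is known, so that consistency is required only for those $Q\in\mathcal N(P,\eta)$ with marginal $\mu$. Replace $s$ by $(s,X_1,\dots,X_n)$. Every invisible $\varphi$ then has $E[v_\varphi\mid X]=0$, and all laws used in the proof have marginal $\mu$. Hence, for atomless $\mu$, the state and the design points together still determine all the responses.

**Remark 2.** The theorem concerns one state from which the estimate is read at almost every $x$. At one prescribed $x$, the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998) is symmetric and needs only two sums. The theorem also excludes randomization: (1) applied to a randomly thinned sample forgets data and is order-invariant in distribution.

Greblicki and Krzyżak derived their rates for smooth laws, whereas (6) contains rough ones. Rough laws are not needed if the state is smooth somewhere. This is the case, for instance, when it is computed by finitely many arithmetic operations, analytic functions and comparisons.

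**Theorem 2.** (smooth laws). *Let $E|Y|<\infty$, and let $P$ have a density that is positive and $C^\infty$ on an open set $O\subset\mathbb R^{p+1}$. Let $T_N$ satisfy (4) and (5) and be consistent under every $(1+u)P\in\mathcal N(P,\eta)$ with $u\in C_c^\infty(O)$. If $s$ takes values in $\mathbb R^m$ and is $C^\infty$ on some nonempty open subset of $O^n$, then $m\ge n(p+1)$.*

**Proof.** Suppose that $m<n(p+1)$. Shrink the open set so that $x_1,\dots,x_n$ stay in disjoint balls $B_1,\dots,B_n$ and $s$ has constant rank. By the rank theorem, a smaller open set has smooth coordinates $(\alpha,\omega)$, ranging over a box, such that $s$ depends only on $\alpha$ and $\omega$ has at least one component.

Let $b$ be a smooth function with compact support in the box. Define $\varphi$ by

$$\varphi\,dP^n=\frac{\partial b}{\partial\omega_j}\,d\alpha\,d\omega.$$

Then $\varphi$ is invisible and $v_\varphi\in C_c^\infty(O)$. By Corollary 1, $(1+tv_\varphi)P$ has regression function $R$ for small $t$. By (8), $E[\Psi\varphi]=0$ whenever $\psi(x,y)=(y-R(x))a(x)$ with $a$ bounded. Since $b$ and $j$ are arbitrary, each such $\Psi$ is a.e. on the box a function of $\alpha$.

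Take for $a$ the indicator of $B_i$ and its products with the coordinates of $x$. It follows that $y_i-R(x_i)$ and $(y_i-R(x_i))x_i$ are a.e. functions of $\alpha$. Since $y_i\ne R(x_i)$ a.e., so are $x_i$ and $y_i$. Then $\omega$ is a.e. a function of $\alpha$, which contradicts Fubini's theorem. ∎

## 4. Lower bounds for the order variance

We now drop (5) and ask how strongly an estimate that forgets must depend on the order.

Say that a real functional $\theta$ has *influence function* $\psi\in L^2(P)$ at $P$ if the following holds. For any bounded $v_1,\dots,v_J$ with $Pv_i=0$, the map $t\mapsto\theta((1+\sum_it_iv_i)P)$ is continuously differentiable near $0$, with partial derivatives $P(\psi v_i)$ at $0$.

**Theorem 3.** (information bound). *Let $\theta$ take values in a separable Hilbert space, and let $e_1,e_2,\dots$ be a finite or infinite orthonormal system. Suppose that $\langle\theta,e_j\rangle$ has influence function $\psi_j$ at $P$. If $T_N$ satisfies (4) and $T_N\to\theta(Q)$ in probability under every $Q\in\mathcal N(P,\eta)$, then*

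$$\liminf_{N\to\infty}N^2\sup_{Q\in\mathcal N(P,\eta)}D_N(Q)\ \ge\ \sum_jE_P\operatorname{var}_P\Big[\sum_{i\le n}\psi_j(Z_i)\ \Big|\ s\Big].\tag{14}$$

**Proof.** Fix $J$ and invisible $\varphi_1,\dots,\varphi_J$ with $E\varphi_j^2\le1$. For small $\tau$ and $t\in[0,\tau]^J$, let $P_t=(1+\sum_jt_jv_{\varphi_j})P$.

Truncate each coordinate $\langle T_N,e_j\rangle$ at a level exceeding all the values $|\langle\theta(P_t),e_j\rangle|$. The truncated coordinates remain consistent under the $P_t$. By the second expression in (7), their order variances $D_{N,j}$ satisfy $\sum_{j\le J}D_{N,j}\le D_N$.

Apply Lemma 2 to the $j$th coordinate, on each segment of the cube parallel to the $j$th axis, with $\varepsilon=\tau(1+\sum_i\sup|v_{\varphi_i}|)$. By (8), the left side of (10) tends to $(E[\Psi_j\varphi_j])^2$ as $\tau\to0$, uniformly over the segments. Averaging over the segments and using Fatou's lemma, we get

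$$\liminf_{N\to\infty}\frac{N^2}{\tau^J}\int_{[0,\tau]^J}D_{N,j}(P_t)\,dt\ge(E[\Psi_j\varphi_j])^2-o(1),\qquad\tau\to0.$$

Sum over $j\le J$ and let $\tau\to0$. The left side of (14) is then seen to be at least $\sum_{j\le J}(E[\Psi_j\varphi_j])^2$.

Invisible functions are dense in $\{\varphi\in L^2(P^n):E[\varphi\mid s]=0\}$. So the supremum of the $j$th term over $\varphi_j$ is $E\operatorname{var}[\Psi_j\mid s]$. Since $J$ is arbitrary, (14) follows. ∎

The right side of (14) is an analogue of the missing information of Orchard and Woodbury (1972), and its constant is exact. To see this, let $\theta(Q)=Q\psi$ and

$$T_N=\frac1N\Big(E_P[\Psi\mid s]+\sum_{n<i\le N}\psi(Z_i)\Big).$$

This estimate differs from the sample mean by $(E_P[\Psi\mid s]-\Psi)/N$. Hence $N^2D_N(Q)\le(1+\eta)^nE_P\operatorname{var}_P[\Psi\mid s]$ on $\mathcal N(P,\eta)$, and $\eta$ may be arbitrarily small.

For the regression function, any loss of information makes the bound infinite. In the next theorem the Hilbert space is $L^2(\mu)$.

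**Theorem 4.** (exact threshold for regression). *Let $P$ satisfy (12), with $EY^2<\infty$ and $\mu$ atomless. Let $T_N$ satisfy (4), and let $\|T_N-R_Q\|\to0$ in probability under every $Q\in\mathcal N(P,\eta)$. If $s$ does not a.s. determine the unordered sample, then*

$$N^2\sup_{Q\in\mathcal N(P,\eta)}D_N(Q)\to\infty.$$

*The divergence can be arbitrarily slow.*

**Proof.** As shown in the proof of Theorem 1, the measures $\nu$ and $\nu^*$ together determine the unordered sample. So one of them is not a function of $s$. We may suppose that it is $\nu$; otherwise replace $(P,\eta)$ by $(P^*,\eta/4)$. Let $\nu'$ be a conditionally independent copy of $\nu$ given $s$. Then $\nu\ne\nu'$ with positive probability.

Let $A_j$ run over the dyadic cubes of side $2^{-l}$ with $\mu(A_j)>0$, and put $e_j=\mu(A_j)^{-1/2}1_{A_j}$. The regression function of $(1+\sum_it_iv_i)P$ is

$$\frac{R+\sum_it_iE[Yv_i\mid X]}{1+\sum_it_iE[v_i\mid X]}.$$

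Hence $\langle R_Q,e_j\rangle$ has influence function $(y-R(x))e_j(x)$ at $P$. The right side of (14) equals

$$\frac12E\sum_j\frac{\big((\nu-\nu')(A_j)\big)^2}{\mu(A_j)}.$$

On the event $\nu\ne\nu'$, choose an atom of $\nu-\nu'$. The cube containing it a.s. has positive $\mu$-measure, and this measure tends to zero as $l\to\infty$. Its $(\nu-\nu')$-measure is eventually a nonzero constant. By Fatou's lemma the expectation tends to infinity with $l$, which proves the first assertion.

For the second, take nested finite partitions $\Pi_k$ generating the Borel sets, and let $Y^{(k)}$ be $Y$ truncated to $[-k,k]$. On a cell $A\in\Pi_k$ with $\mu(A)>0$ put

$$T_{N,k}=\frac{\sum_{i=2}^NY_i^{(k)}1_A(X_i)}{\max\{\sum_{i=2}^N1_A(X_i),\ (1-\eta)\mu(A)N/2\}}.$$

This estimate forgets $Z_1$. A permutation changes only which observation is omitted, so $D_N\le C_k/N^2$ for a constant $C_k$.

For fixed $k$, the estimate converges in probability to $E_Q[Y^{(k)}\mid X\in A]$ on each cell, uniformly over $\mathcal N(P,\eta)$. For each $Q$ these step functions tend to $R_Q$ in $L^2(\mu)$ as $k\to\infty$. It suffices to let $k=k(N)$ tend to infinity slowly enough. ∎

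Thus, for $L^2$-consistent estimates, the conclusion of Theorem 1 survives an order variance that is $O(N^{-2})$ uniformly on the neighborhood, and no larger order. The example also shows that the gain in Corollary 3 may be much smaller than the risk itself.

## 5. Order-invariant estimates of other functionals

Let $\lambda$ be a probability law on a standard Borel space $\mathcal Z$. Let $\mathcal P$ be the set of laws whose $\lambda$-densities are bounded away from zero and infinity; we identify each law with its density. Define

$$V(s)=\Big\{\psi\in L^1(\lambda):\ \sum_{i\le n}\psi(z_i)\text{ is }\lambda^n\text{-a.e. a function of }s\Big\}.$$

We use two classical facts.

By the Krein–Rutman extension theorem (Schaefer (1971), V.5.4), a positive linear functional on a subspace of $L^\infty(\lambda)$ containing an interior point of the positive cone has a positive extension to $L^\infty(\lambda)$.

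By Yosida and Hewitt (1952), every positive functional on $L^\infty(\lambda)$ has the form

$$\ell(e)=\int\rho e\,d\lambda+\ell_0(e),\tag{15}$$

where $0\le\rho\in L^1(\lambda)$, the functional $\ell_0$ is positive, and $\ell_0(1_{A_k})=0$ for some increasing sets $A_k$ with $\lambda(A_k)\to1$.

**Theorem 5.** (characterization). *Let $\theta$ map $\mathcal P$ into a separable metric space and be continuous in total variation. Let $s$ be any Borel statistic on $\mathcal Z^n$. The following are equivalent.*

*(a) Some estimate satisfying (4) and (5) converges in probability to $\theta(P)$ under every $P\in\mathcal P$.*

*(b) If $P,P'\in\mathcal P$ and $P\psi=P'\psi$ for all $\psi\in V(s)$, then $\theta(P)=\theta(P')$.*

*(c) Some estimate that is, for each $N$, a function of the sample means of finitely many members of $V(s)$ converges in probability to $\theta(P)$ under every $P\in\mathcal P$.*

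**Proof.** An estimate as in (c) satisfies (4) and (5) after a change on a null set. So (c) implies (a).

*(a) implies (b).* Let $L\subset L^\infty(\lambda)$ be the linear space of all $v_\varphi$ with $\varphi$ invisible under $\lambda$. Let $f\in\mathcal P$. Then $\varphi/\prod_if(z_i)$ is invisible under $f$, and the perturbed laws that it defines have densities $f+tv_\varphi$.

By Corollary 1, $\theta$ is locally constant on every segment in $\mathcal P$ with direction in $L$. It is therefore constant on the convex set

$$C=(f+L)\cap\mathcal P.$$

Let $f'\in\mathcal P$ give the same mean as $f$ to each member of $V(s)$. By continuity of $\theta$, it suffices to show that $f'$ lies in the $L^1$-closure of $C$.

Suppose that it does not. The Hahn–Banach theorem gives, after subtraction of a constant, a bounded function $h$ with

$$\int hf''\,d\lambda\le0<\int hf'\,d\lambda\qquad\text{for all }f''\in C.$$

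On $\mathcal E=\mathbb Rf+L$ define $\ell(e)=-\int he\,d\lambda$. This functional is positive. Indeed, if $e=af+v\ge0$ with $v\in L$, then $a=\int e\,d\lambda\ge0$, and $(e+\varepsilon f)/(a+\varepsilon)\in C$ for every $\varepsilon>0$.

Since $f$ is interior to the positive cone, $\ell$ has a positive extension of the form (15). Put $\psi=h+\rho$. Then

$$\int\psi e\,d\lambda=-\ell_0(e),\qquad e\in\mathcal E.\tag{16}$$

In particular $\int\psi f\,d\lambda\le0$, whereas $\int\psi f'\,d\lambda\ge\int hf'\,d\lambda>0$. We reach a contradiction by showing that $\psi\in V(s)$.

Let $\varphi$ be invisible under $\lambda$ and vanish outside $A_k^n$. Then $v_\varphi$ is bounded and vanishes outside $A_k$, so $\ell_0(v_\varphi)=0$. By (8) and (16), $E_\lambda[\Psi\varphi]=0$. Now (9), applied to $\lambda$ conditioned on $A_k$, gives $\Psi=H_k(s)$ a.e. on $A_k^n$ for some Borel function $H_k$. Consequently $\Psi=\limsup_kH_k(s)$ a.e., and $\psi\in V(s)$.

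*(b) implies (c).* Choose $\psi_1,\psi_2,\dots$ dense in $V(s)$ for the $L^1$ norm. For an integer $B\ge1$, let $\mathcal P_B$ consist of the densities between $1/B$ and $B$. This set is convex and weakly compact in $L^2(\lambda)$, and the maps $f\mapsto\int\psi_jf\,d\lambda$ are weakly continuous on it.

Call $f\in\mathcal P$ *feasible* if

$$\Big|\int\psi_jf\,d\lambda-\frac1N\sum_{i\le N}\psi_j(Z_i)\Big|\le\frac1{k_N},\qquad j\le k_N.$$

By uniform integrability, the weak law of large numbers for each $\psi_j$ holds uniformly over each $\mathcal P_B$. We can therefore let $k_N\to\infty$ so slowly that, under every law in $\mathcal P$, the true density is feasible with probability tending to one.

Let $\hat B$ be the least $B$ for which $\mathcal P_B$ has a feasible element. Let $\hat f$ be the feasible element of $\mathcal P_{\hat B}$ of least $L^2$ norm, with $\hat f=1$ if nothing is feasible. For each $B$ the least norm is lower semicontinuous in the sample means. Hence $\hat f$, as a function of these means, has a Borel graph and is Borel. Put $T_N=\theta(\hat f)$.

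Let $P$ be the true law, and let $\mathcal F\subset\mathcal P$ be the set of densities with the same means as $P$ on $V(s)$. Let $B_0$ be the least $B$ with $\mathcal F\cap\mathcal P_B\neq\emptyset$, and let $f_0$ be the element of $\mathcal F\cap\mathcal P_{B_0}$ of least norm. With probability tending to one, $f_0$ is feasible.

Consider any sequence of samples, with $N\to\infty$, for which $f_0$ is feasible. Then $\hat B\le B_0$, and every weak limit point of $\hat f$ belongs to $\mathcal F$. By the minimality of $B_0$, eventually $\hat B=B_0$, and then $\|\hat f\|\le\|f_0\|$. So $f_0$ is the only weak limit point, and $\hat f\to f_0$ in norm.

It follows that $T_N\to\theta(f_0)$ in probability, and $\theta(f_0)=\theta(P)$ by (b). ∎

**Remark 3.** Even a single real parameter may require the whole sample. Let $\lambda$ be uniform on $[0,1]$ and let $\theta$ be the median. Every $c\in(0,1)$ is the median of some law in $\mathcal P$, and Corollary 2 applies to $\psi=1_{[0,c]}-\frac12$. So, for any estimate of the median that is consistent on $\mathcal P$ and satisfies (4) and (5), the statistic $s$ a.s. determines the empirical distribution function. The order-dependent Robbins–Monro procedure stores a single number.

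We end with the parametric case. Let $f_\vartheta$ be positive densities on an open interval $I$, with $\vartheta$ in a connected open subset of $\mathbb R^q$. Assume that $\log f_\vartheta(z)$ is $C^2$ in $(\vartheta,z)$, and that the score $\psi_\vartheta=\nabla_\vartheta\log f_\vartheta$ is integrable under $f_\vartheta$.

**Theorem 6.** (Pitman–Koopman–Darmois theorem without sufficiency). *Suppose that each $f_\vartheta$ has a neighborhood (6) on which $T_N$ converges in probability to a root $\theta(Q)$ of the equation $Q\psi_\theta=0$, with $\theta(f_\vartheta)=\vartheta$. Suppose that $T_N$ satisfies (5), and satisfies (4) for one $C^1$ statistic $s:I^n\to\mathbb R^m$ with $m<n$. Then the $f_\vartheta$ lie in an exponential family of order at most $m$.*

**Proof.** By Corollary 2, $\Psi$ is a.e. a function of $s$ whenever $\psi$ is a component of some $\psi_\vartheta$.

Suppose that $m+1$ such components $\psi_1,\dots,\psi_{m+1}$ have linearly independent derivatives. Then $\det[\psi_j'(z_i)]_{i,j\le m+1}\ne0$ on a nonempty open subset of $I^n$. On that set $(\Psi_1,\dots,\Psi_{m+1})$ has rank $m+1$.

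On a smaller open set choose $C^1$ coordinates $(\alpha,\omega)$ as in the proof of Theorem 2, with $\alpha$ of dimension at most $m$. The $\Psi_j$ are continuous and are a.e. functions of $\alpha$, so they depend only on $\alpha$. This contradicts the rank.

Thus all score components lie in a space spanned by the constants and at most $m$ fixed functions. Integration along paths in the parameter set puts every $\log f_\vartheta-\log f_{\vartheta_0}$ in the same space. ∎

## References

[1] Ahmad, I.A. and P. Lin (1976). Nonparametric sequential estimation of a multiple regression function, *Bull. Math. Statist.* 17, 63–75.

[2] Bai, Z.D. and T. Hsing (2005). The broken sample problem, *Probab. Theory Related Fields* 131, 528–552.

[3] Devroye, L., L. Györfi and A. Krzyżak (1998). The Hilbert kernel regression estimate, *J. Multivariate Anal.* 65, 209–227.

[4] Feldman, J., S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina (2008). On distributing symmetric streaming computations, *Proc. 19th ACM–SIAM Symp. Discrete Algorithms*; earlier version arXiv:cs/0611108.

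[5] Greblicki, W. and A. Krzyżak (1980). Asymptotic properties of kernel estimates of a regression function, *J. Statist. Plann. Inference* 4, 81–90.

[6] Greblicki, W., A. Krzyżak and M. Pawlak (1984). Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.* 12, 1570–1575.

[7] Halmos, P.R. (1946). The theory of unbiased estimation, *Ann. Math. Statist.* 17, 34–43.

[8] Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures, arXiv:2408.09341.

[9] Jenkinson Alvarez, R. (2026). Prediction is not a sufficient memory state, arXiv:2610.13881.

[10] Kontorovich, L. (2009). Statistical estimation requires unbounded memory, arXiv:0907.1997.

[11] Koopman, B.O. (1936). On distributions admitting a sufficient statistic, *Trans. Amer. Math. Soc.* 39, 399–409.

[12] Lauritzen, S.L. (1988). *Extremal Families and Systems of Sufficient Statistics*, Springer, New York.

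[13] Li, Y., H.L. Nguyen and D.P. Woodruff (2014). Turnstile streaming algorithms might as well be linear sketches, *Proc. 46th ACM Symp. Theory of Computing*, 174–183.

[14] Munro, J.I. and M.S. Paterson (1980). Selection and sorting with limited storage, *Theoret. Comput. Sci.* 12, 315–323.

[15] Orchard, T. and M.A. Woodbury (1972). A missing information principle: theory and applications, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 697–715.

[16] *Order-invariant online learning forces an exponential family* (2026). Preprint, arXiv:2612.28764.

[17] Pitman, E.J.G. (1936). Sufficient statistics and intrinsic accuracy, *Proc. Cambridge Philos. Soc.* 32, 567–579.

[18] Quan, M. and Z. Lin (2022). Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.

[19] Schaefer, H.H. (1971). *Topological Vector Spaces*, Springer, New York.

[20] Yosida, K. and E. Hewitt (1952). Finitely additive measures, *Trans. Amer. Math. Soc.* 72, 46–66.

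[21] Zhang, T. and N. Simon (2021). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, arXiv:2104.00846.
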